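# Only two momentum modes enter the first inertial correction to polynomially penalized Landauer bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

We steer an underdamped particle on the line between the equilibria of two confining polynomial potentials of degree at least four, using a force that depends only on position and time. The cost is the Kullback–Leibler divergence from free diffusion, plus $M$ times the divergence of the final state from its target. We fix the duration on the diffusive time scale and let the inverse damping $\varepsilon$ tend to zero, with $M\varepsilon^2\to m\in(0,\infty]$. We prove an explicit lower bound on the $\varepsilon^2$ term of the cost, valid for all measurable forces. We then show that it is attained whenever $M$ grows at most polynomially in $1/\varepsilon$. Of the final momentum distribution, only the local mean and variance contribute. A short, finely rippled pulse removes the higher cumulants to any algebraic order at cost $o(\varepsilon^2)$.

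## I. Introduction

A mechanical Schrödinger bridge is a time-dependent potential, acting on a Brownian particle with inertia, that is chosen to

- carry one equilibrium distribution to another in a given time;
- keep the law of the trajectories as close as possible to free diffusion, in Kullback–Leibler divergence.

Transitions between single- and double-peaked distributions, which model the writing and erasure of a bit, are the main example.

The theory is well developed when the control may use the whole state. The overdamped bridge is solved by a logarithmic transform [3–5], and Garg, Zhang and Zhou treated its version with a Kullback–Leibler terminal penalty [6]. For kinetic dynamics with momentum-dependent controls, there are turnpike estimates [7], convergence theorems for penalized problems [8], and a leading-order zero-mass limit [9].

A mechanical potential cannot use the momentum, yet it must restore a Maxwellian momentum distribution at every position. Sanders, Baldovin and Muratore-Ginanneschi approached this problem by a formal multiscale expansion in the inverse damping $\varepsilon$ [2]. With Lucente, they extended it to a terminal penalty of weight $M$ [1]. Both expansions stop at the second Hermite polynomial of the momentum. The supplement of [1] proposes its approximation for $M\varepsilon^2\gg1$ and notes that it has no error bound uniform in $M$.

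There are two reasons to doubt such a truncation. First, it only considers potentials that are smooth on the scale of the trap, and rougher ones might be cheaper. Second, it leaves a third Hermite mode of size $\varepsilon^3$ in the final state. Once $M\gg\varepsilon^{-4}$, the penalty on that mode exceeds the whole inertial correction. One might therefore expect each further mode to add to the cost.

Our two contributions settle these questions for the $\varepsilon^2$ term of the cost. We work on the line, with confining polynomial end potentials of degree at least four and a fixed diffusive duration. We prove a two-mode lower bound for every measurable force when $M\varepsilon^2$ has a positive or infinite limit. We then construct protocols that attain it for all such $M$ of polynomial growth. In particular, for $\varepsilon^{-2}\ll M\le\varepsilon^{-N_0}$, with any fixed $N_0$, the optimal cost is

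$$
\mathcal C_0+\frac{\varepsilon^2}{4}\left(2\bar u^{\,2}+3\operatorname{Var}u\right)+o(\varepsilon^2).
$$

Here $\mathcal C_0$ is the overdamped cost, $u$ is the final current velocity of the overdamped bridge, and the mean and variance are taken in the target state.

The two-mode boundary layer and the constants 2 and 3 come from the formal calculations of [1,2]. Our lower bound adapts the entropy-based linearization used in hydrodynamic limits [10]. The construction rests on quasilinear diffusion, by which waves heat particles of selected velocities in a plasma [11]. Undershooting a target and filling the gap with squares of fast oscillations is an idea of Nash [12].

## II. Formulation of the problem

Fix $\tau>0$. In the variables of [1], with force $F_t=-\partial_qU_t$, the dynamics is

$$
dq_t=\varepsilon p_t\,dt,\qquad dp_t=\big(-p_t+\varepsilon F_t(q_t)\big)dt+\sqrt2\,dW_t,\qquad 0\le t\le T=\tau/\varepsilon^2. \tag{1}
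$$

Throughout, $U_i$ and $U_f$ are polynomials of even degree at least four with positive leading coefficients. This includes the pair $(q-1)^4$, $(q^2-1)^2$ of [1], in either order.

Let $\pi_0\propto e^{-U_i}$ and $\pi_\tau\propto e^{-U_f}$ be probability densities, and let $\phi(p)$ be the standard Gaussian density. The initial and target states are $\rho_i=\phi\pi_0$ and $\rho_f=\phi\pi_\tau$.

An *admissible force* is a Borel function $F$, together with a weak solution of (1) started from $\rho_i$, such that $\int_0^T\mathbb EF^2dt<\infty$. Writing $f_t$ for the law of $(q_t,p_t)$, its cost is

$$
\mathcal C=\frac{\varepsilon^2}{4}\int_0^T\mathbb EF_t(q_t)^2\,dt+M\,\mathrm{KL}(f_T|\rho_f). \tag{2}
$$

We use the following conventions.

- Primes on functions denote $q$-derivatives, and $H_n$ are the probabilists' Hermite polynomials.
- Constants $c,C>0$ do not depend on $\varepsilon$. The letter $L$ denotes a power of $\log(1/\varepsilon)$ that may change from line to line.
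- A family of functions is $\mathcal O(\gamma)$ if it and each of its spatial derivatives are bounded by $\gamma$ times a polynomial, uniformly in time and $\varepsilon$.

### A. The overdamped bridge

The Schrödinger system for the heat kernel has a solution [3,5]. That is, there are positive measurable functions $h_\tau,\hat h_0$ such that $h_s=e^{(\tau-s)\partial_q^2}h_\tau$ and $\hat h_s=e^{s\partial_q^2}\hat h_0$ satisfy $h_0\hat h_0=\pi_0$ and $h_\tau\hat h_\tau=\pi_\tau$. Set

$$
\pi_s=h_s\hat h_s,\qquad b_s=2(\log h_s)',\qquad w_s=(\log\pi_s)',\qquad u_s=b_s-w_s .
$$

Then $\partial_s\pi_s+(\pi_su_s)'=0$. We omit the index of $\pi,b,w,u$ when $s=\tau$. The overdamped cost is

$$
\mathcal C_0=\int\pi\log h_\tau-\int\pi_0\log h_0 .
$$

**Lemma 1.** *Uniformly in $s\in[0,\tau]$, we have $h_s,\hat h_s\le Ce^{-cq^2}$ and $\log h_s,\log\hat h_s=\mathcal O(1)$. Also $h_0,\hat h_\tau\ge ce^{-Cq^2}$.*

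*Proof.* Restricting the heat convolutions to a bounded interval gives the lower bounds. Since the potentials are superquadratic, $\hat h_0=\pi_0/h_0$ and $h_\tau=\pi/\hat h_\tau$ have Gaussian upper bounds. The heat flow preserves such bounds.

A probability density bounded by $e^\Xi\phi$ has moments bounded by polynomials in $\Xi$. Apply this to the density

$$
y\mapsto h_\tau\big(q+\sqrt{2(\tau-s)}\,y\big)\phi(y)/h_s(q).
$$

At $s=0$, differentiating the heat kernel then gives $\log h_0=\mathcal O(1)$. Likewise $\log\hat h_\tau=\mathcal O(1)$, and hence $\log h_\tau,\log\hat h_0=\mathcal O(1)$.

For general $s$, Jensen's inequality bounds $-\log h_s$ above by a polynomial. The ratio $\partial_q^jh_s/h_s$ is the average of $\partial_q^jh_\tau/h_\tau$ under the displayed density, so it is polynomially bounded. The same argument applies to $\hat h_s$. ∎

Let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$, and let $\bar u=\int\pi u$. For $0<m<\infty$, define

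$$
\Gamma(m)=\frac12\|u\|_\pi^2+\inf_{z\in H^1(\pi)}\Big\{\frac14\|u-z\|_\pi^2+\frac m{36}\|z'\|_\pi^2\Big\}-\frac{\operatorname{Var}_\pi(\log h_\tau)}{2m}. \tag{3}
$$

For $m=\infty$, restrict $z$ to constants and drop the last term:

$$
\Gamma(\infty)=\tfrac12\|u\|_\pi^2+\tfrac14\operatorname{Var}_\pi u=\tfrac14\big(2\bar u^{\,2}+3\operatorname{Var}_\pi u\big). \tag{4}
$$

### B. Decomposition of the cost

The variable $X=q+\varepsilon p$ satisfies $dX=\varepsilon^2F\,dt+\sqrt2\,\varepsilon\,dW$. For $\eta\ge0$ and $s=\varepsilon^2t$, put $G_s=\log(h_s+\eta)$ and $\beta_s=2G_s'$. Define

$$
\mathcal D=\int_0^T\mathbb E\big(F-\beta_s(X)\big)^2dt,\qquad J=\int_0^\tau\!\!\int\pi_s(b_s')^2\,dq\,ds,
$$

$$
\mathcal T=\int(f_T-\rho_f)\,G_\tau(X)+M\,\mathrm{KL}(f_T|\rho_f).
$$

For $\eta=\varepsilon^4$, use $h_s/(h_s+\eta)\le\min(1,Ce^{-cq^2}/\eta)$. Lemma 1 then shows that $G_s=\mathcal O(1)$, and that $G_s$ and each of its derivatives are bounded by $L$. Moreover, $G_s\to\log h_s$ locally uniformly with all derivatives.

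**Lemma 2.** *For $\eta=\varepsilon^4$ and small $\varepsilon$, every admissible force satisfies*

$$
\mathcal C\ge\mathcal C_0+\tfrac14\varepsilon^2(\mathcal D-J)+\mathcal T-C\varepsilon^4. \tag{5}
$$

*For $\eta=0$ and bounded $F$, the two sides agree up to $O(\varepsilon^4)$.*

*Proof.* Since $\partial_sG+G''+(G')^2=0$, Itô's formula gives

$$
\frac{\varepsilon^2}4\int_0^T\mathbb EF^2dt=\mathbb EG_\tau(X_T)-\mathbb EG_0(X_0)+\frac{\varepsilon^2}4\mathcal D .
$$

We have $G_\tau\ge\log h_\tau$ and $G_0\le\log h_0+\eta/h_0$. Lemma 1 gives $\int\rho_i/h_0(X)\le C$ for small $\varepsilon$. By Taylor expansion,

$$
\int\rho_f\log h_\tau(X)-\int\rho_i\log h_0(X)=\mathcal C_0+\frac{\varepsilon^2}2\Big[\int\pi_s(\log h_s)''\Big]_{s=0}^{s=\tau}+O(\varepsilon^4).
$$

Differentiating the equation for $\log h_s$ twice gives $(\partial_s+\partial_q^2+b_s\partial_q)(\log h_s)''=-\frac12(b_s')^2$. The bracket therefore equals $-J/2$. ∎

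## III. Analytical methods: the lower bound

**Proposition 3.** *Let $\varepsilon\to0$ and $M\varepsilon^2\to m\in(0,\infty]$. Every family of admissible forces satisfies $\liminf\varepsilon^{-2}(\mathcal C-\mathcal C_0)\ge\Gamma(m)$.*

The proof occupies this section. We take $\eta=\varepsilon^4$, may assume $\mathcal C\le\mathcal C_0+C\varepsilon^2$, and pass to subsequences freely. We use the Hellinger distance $d(f,g)=\|\sqrt f-\sqrt g\|_2$, which satisfies $d^2\le\mathrm{KL}$.

### A. A priori estimates

The integral in $\mathcal T$ is at most $Cd+Ld^2$ in modulus, where $d=d(f_T,\rho_f)$. Hence $\mathcal T\ge\frac M2\mathrm{KL}(f_T|\rho_f)-C/M$, and (5) yields

$$
\mathcal D\le C,\qquad \mathrm{KL}(f_T|\rho_f)\le C\varepsilon^2/M\le C\varepsilon^4. \tag{6}
$$

The function $\hat h_s(q-\varepsilon p)\phi(p)$ solves the free Fokker–Planck equation exactly. By Doob's transform,

$$
\bar f_t=Z^{-1}(h_s+\eta)(q+\varepsilon p)\,\hat h_s(q-\varepsilon p)\,\phi(p)
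$$

is the density of the dynamics with force $\beta_s(X)$, where $Z$ is a normalizing constant. Taylor expansion and Lemma 1 give

$$
Z=1+O(\varepsilon^2),\qquad \mathrm{KL}(\rho_i|\bar f_0)\le C\varepsilon^2,\qquad d(\bar f_t,\phi\pi_s)\le C\varepsilon .
$$

Brownian motion with an adapted drift has relative entropy at most half the expected squared $L^2$ norm of the drift [13, Prop. 1]. Thus $\mathrm{KL}(f_t|\bar f_t)\le C\varepsilon^2+\varepsilon^2\mathcal D/4$, and

$$
\sup_td(f_t,\phi\pi_s)\le C\varepsilon. \tag{7}
$$

In particular $\mathbb E\beta_s(X)^2\le C$, so $\mathbb EF^2$ has a bounded integral over every unit time interval. Solving (1) for $p_t$ gives a standard Gaussian variable $p_t^0$ with

$$
\mathbb E(p_t-p_t^0)^2\le C\varepsilon^2,\qquad \int p^2\big(\sqrt{f_t}-\sqrt{\phi\pi_s}\big)^2\le C\varepsilon. \tag{8}
$$

The second estimate follows from the first and (7) by expanding the square.

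*The bulk.* For fixed $s<\tau$, write

$$
\varepsilon^{-1}\big(F-\beta_s(X)\big)=\psi_\varepsilon(q)-p\,b_s'(q)+o(1),
$$

where the error is locally uniform. Truncate the square at a fixed height and use (7) to replace $f_t$ by $\phi\pi_s$. Since $\phi$ is symmetric and unimodal, the truncated mean square is smallest for $\psi_\varepsilon=0$. Removing the truncation and applying Fatou's lemma, we find that $[0,T-r_1]$ contributes at least $J-o(1)$ to $\mathcal D$, for each fixed $r_1$.

*The terminal layer.* Put $r=T-t$ and $R=3\log(1/\varepsilon)$, and let $\nu$ be the position marginal of $f_{T-r}$. For $r\le R$,

$$
d(f_{T-r},\rho_f)\le C\varepsilon,\qquad |\beta_s(X)-\beta_\tau(q)|\le\varepsilon L(1+|p|).
$$

Define

$$
a(r,q)=\sqrt{\pi\nu}\,\big(F-\beta_\tau(q)\big)\mathbf 1_{r\le R}.
$$

By (6), $a/\sqrt\pi$ is bounded in $L^2(dr\,dq)$. Write its weak limit as $\sqrt\pi\,\delta$. Lower semicontinuity gives

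$$
\liminf\mathcal D\ge J+\int_0^\infty\|\delta(r)\|_\pi^2\,dr. \tag{9}
$$

We introduce the oscillating part of the force and the limiting velocity:

$$
a^\circ=a-\pi\delta\rightharpoonup0,\qquad v(r)=u+\int_r^\infty e^{r-r'}\delta(r')\,dr'.
$$

Note that $v-\partial_rv=u+\delta$. It remains to find the constraints that the terminal cost imposes on $\delta$.

### B. Linear response of the terminal layer

For $0\le\xi\le1$, set $S_\xi(p)=e^{\xi^2/2}\sin\xi p$ and

$$
n(r,q,\xi)=\varepsilon^{-1}\int f_{T-r}S_\xi\,dp .
$$

Since $d(f,\nu\phi)\le2d(f,\rho_f)$, the Cauchy–Schwarz inequality in $p$ gives

$$
\Big\|\nu^{-1/2}\!\int|f-\nu\phi|\,dp\Big\|_2\le C\varepsilon,\qquad \|n/\sqrt\nu\|_2\le C. \tag{10}
$$

We also have the pointwise bound $|n|\le2\nu/\varepsilon$.

Let $\mathsf P_\sigma$ be the free forward semigroup, and write $x=1-e^{-\sigma}$ and $\underline\sigma=\min(\sigma,1)$. We need three properties of its Gaussian kernel.

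**(P1)** Given $(q_0,p_0,p_\sigma)$, the variable $q_\sigma$ is Gaussian with variance $2\varepsilon^2(\sigma-2\tanh\frac\sigma2)$. Hence $\|(\varepsilon\partial_q)^j\mathsf P_\sigma\|_{L^1\to L^1}\le C\underline\sigma^{-3j/2}$.

**(P2)** $\mathsf P_\sigma\partial_p=(e^{-\sigma}\partial_p+\varepsilon x\partial_q)\mathsf P_\sigma$.

**(P3)** With $\kappa=\varepsilon k$ and $\tilde\xi=\xi e^{-\sigma}+\kappa x$,

$$
\mathbb E_{q,p}\,e^{-ikq_\sigma-i\xi p_\sigma+\xi^2/2}=e^{-ikq-i\tilde\xi p+\tilde\xi^2/2}\,e^{-\kappa\xi x-\kappa^2(\sigma-x)}.
$$

By (P3), a source $-\varepsilon\partial_p(\phi\,\psi(r,q))$ contributes to $n$ a function $\mathsf K_\xi\psi$. Its Fourier transform in $q$ is $\int_r^\infty K_{\varepsilon k}(r'-r,\xi)\hat\psi(r',k)\,dr'$, where

$$
K_\kappa(\sigma,\xi)=e^{-\kappa^2(\sigma-x)}\big[\xi e^{-\sigma}\cosh(\kappa\xi x)-\kappa x\sinh(\kappa\xi x)\big]. \tag{11}
$$

Using $\sigma-x\ge x^2/2$, we obtain

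$$
|K_\kappa|\le C\big(e^{-\sigma}+\min(\kappa^2,1)\big)e^{-\kappa^2(\sigma-x)/2},\qquad |K_\kappa-K_0|\le C\kappa^2. \tag{12}
$$

Thus $\kappa\mapsto K_\kappa(\cdot,\xi)$ is continuous into $L^2(0,\infty)$ and vanishes at infinity, uniformly in $\xi$. In particular, $\mathsf K_\xi a^\circ(r)$ is bounded in $L^2(dq)$ and tends weakly to zero.

**Lemma 4.** *Put $n^\flat=\xi\pi v+\mathsf K_\xi a^\circ$.*

*(i) We have $v(0)=0$, and $\mathsf K_\xi a^\circ(0)\to0$ in $L^2(dq)$, uniformly in $\xi$.*

*(ii) We have $n/\sqrt\nu-n^\flat/\sqrt\pi\to0$ in $L^2$ on bounded sets of $(r,q)$. Here $\xi$ may depend on $r$.*

*Proof.* Fix $r_1$ and consider $r\le r_1$. Since $\rho_f$ is stationary for the force $w$,

$$
f_{T-r}-\rho_f=\mathsf P_{R-r}(f_{T-R}-\rho_f)-\varepsilon\int_r^R\mathsf P_{r'-r}\,\partial_p(Ff-w\rho_f)\,dr'.
$$

Write $Ff-w\rho_f=\phi(\pi u+a)+\mathcal R$, where

$$
\mathcal R=F(f-\nu\phi)+\phi\big[\sqrt\nu(F-\beta_\tau)(\sqrt\nu-\sqrt\pi)+\beta_\tau\nu-b\pi\big].
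$$

By (7), (10) and $\pi|\beta_\tau-b|\le\eta\hat h_\tau|b|$, we have $\int_0^R\|\mathcal R\|_1dr\le\varepsilon L$. Also write $f_{T-R}-\rho_f=2\sqrt{\rho_f}\,\Delta+\Delta^2$, where $\|\Delta\|_2\le C\varepsilon$. We estimate the contributions to $n$ in turn.

*The source $\phi(\pi u+a)$* contributes $n^\flat+o(1)$ in $L^2(dq)$. For the part $\pi u$, the second bound in (12) gives an error $O(\varepsilon^2R)$. For the part $\pi\delta$, use continuity of $K_\kappa$ at $\kappa=0$.

*The datum $2\sqrt{\rho_f}\,\Delta$* contributes $O((R-r)^{-1/2})$ in $L^2(dq)$. Indeed, for large $\sigma$, the part of (P3) that is odd in $\xi$ is at most

$$
C(1+|p|)(e^{-\sigma}+|\kappa|)e^{-\kappa^2\sigma/2}\le C(1+|p|)\sigma^{-1/2}.
$$

*The remaining terms*, from $\mathcal R$ and $\Delta^2$, give a contribution $n^{\rm rem}$. Let $\Pi$ be Gaussian convolution in $q$ of width $\varepsilon^{5/4}$. The norms of $\Pi$ and $\varepsilon\partial_q\Pi$ from $L^1$ to $L^2$ are $O(\varepsilon^{-5/8})$ and $O(\varepsilon^{-7/8})$. Hence (P2) gives

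$$
\sup_r\|\Pi n^{\rm rem}\|_2\le\varepsilon^{1/8}L.
$$

By (P1) and (P2), the map $\mathcal R\mapsto(1-\Pi)\int S_\xi\mathsf P_\sigma\partial_p\mathcal R\,dp$ has $L^1$ operator norm at most

$$
C\min\big(\underline\sigma^{-1/2},\varepsilon^{1/4}\underline\sigma^{-2}\big)\le C\varepsilon^{1/16}\underline\sigma^{-7/8}.
$$

The datum $\Delta^2$ contributes $O(\varepsilon^{5/4})$ to $\|(1-\Pi)n^{\rm rem}\|_1$.

Finally, $(1-\Pi)n^\flat\to0$ in $L^2(dq)$, because $K_\kappa$ vanishes at infinity. With $n_1=(1-\Pi)n^{\rm rem}$, we have therefore shown that

$$
n=\Pi n^\flat+n_1+n_2,\qquad \|\Pi n^\flat\|_\infty\le C\varepsilon^{-5/8},\quad \|n_1\|_1=o(\varepsilon),\quad \|n_2\|_2=o(1) \tag{13}
$$

on $(0,r_1)\times\mathbb R$. We have also shown that $\Pi n-n^\flat\to0$ in $L^2(dq)$ at every $r$, uniformly in $\xi$.

At $r=0$, (6) gives $\|n\|_1\le C\varepsilon$, so $\|\Pi n\|_2\to0$. Thus $\xi\pi v(0)+\mathsf K_\xi a^\circ(0)\to0$ strongly. The second term tends weakly to zero, which proves (i).

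For (ii), work on a bounded rectangle and fix $0<\lambda<1/2$. The set $B=\{|\sqrt{\nu/\pi}-1|>\lambda\}$ has measure at most $C\varepsilon^2/\lambda^2$. By (13),

$$
\int_B(n^\flat)^2\to0,\qquad \int_B\frac{n^2}\nu\le\frac2\varepsilon\int_B|n|\to0 .
$$

Outside $B$ we have $|n-\Pi n^\flat|\le C/\varepsilon$, and so

$$
|n-\Pi n^\flat|^2\le4n_2^2+C|n_1|/\varepsilon .
$$

The integral of the right side tends to zero. Since $|\nu^{-1/2}-\pi^{-1/2}|\le C\lambda$ outside $B$, letting $\lambda\to0$ completes the proof. ∎

### C. Absence of microscopic heating

The force enters the temperature through its product with the current. Two weakly vanishing oscillations can have a nonzero product, so $a^\circ$ might heat the particle. The terminal condition rules this out.

**Lemma 5.** *Fix $\chi\in C_c^\infty(\mathbb R)$ and $\xi\in[0,1]$, and put $\xi_r=\xi e^{-r}$. Then*

$$
\mathcal Q:=\int_0^R\xi_r\int\chi\,(F-w)\,n(r,q,\xi_r)\,dq\,dr\longrightarrow0 .
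$$

*Proof.* By (10), the region $r>r_1$ contributes $O(e^{-r_1})$. On bounded sets, $\sqrt\nu(F-w)=(\pi u+a)/\sqrt\pi+o(1)$ in $L^2$. Lemma 4(ii) therefore gives

$$
\mathcal Q=\int_0^\infty\xi_r\int\frac\chi\pi\big(\pi(u+\delta)+a^\circ\big)\big(\xi_r\pi v+\mathsf K_{\xi_r}a^\circ\big)dq\,dr+o(1).
$$

The terms linear in $a^\circ$ tend to zero by weak convergence. The term without $a^\circ$ vanishes because

$$
\int_0^\infty e^{-2r}(v-\partial_rv)\,v\,dr=\tfrac12v(0)^2=0 .
$$

What remains is $\langle(\chi/\pi)a^\circ,\mathsf Na^\circ\rangle$. Here $\mathsf N$ is the Fourier multiplier with symbol $\mathsf N_{\varepsilon k}$, where

$$
\mathsf N_\kappa\psi(r)=\xi_r\int_r^\infty K_\kappa(r'-r,\xi_r)\psi(r')\,dr'.
$$

These operators on $L^2(0,\infty)$ are Hilbert–Schmidt, are norm-continuous in $\kappa$, and vanish at infinity. Expanding $\chi/\pi$ as a Fourier integral and using uniform continuity shows that $\|[\chi/\pi,\mathsf N]\|\to0$. We may thus replace $\mathsf N$ by $(\mathsf N+\mathsf N^*)/2$.

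Define $\mathsf T_\kappa:L^2(0,\infty)\to L^2(0,1)$ by $\mathsf T_\kappa\psi=\int_0^\infty K_\kappa(\sigma,\cdot)\psi(\sigma)\,d\sigma$. We claim that for every $\lambda>0$ there is $C_\lambda$ such that

$$
\|(\mathsf N_\kappa+\mathsf N_\kappa^*)\psi\|\le\lambda\|\psi\|+C_\lambda\|\mathsf T_\kappa\psi\|\qquad\text{for all real }\kappa. \tag{14}
$$

Plancherel's theorem and Lemma 4(i) then finish the proof.

If (14) fails, choose violating unit vectors with constants $C_\lambda\to\infty$. Their wavenumbers stay bounded. Compactness gives a limit $(\kappa,\psi)$ with $\mathsf T_\kappa\psi=0$ and $(\mathsf N_\kappa+\mathsf N_\kappa^*)\psi\ne0$.

If $\kappa=0$, the operator $\mathsf N_0+\mathsf N_0^*$ has kernel $\xi^2e^{-r-r'}$. But $\mathsf T_0\psi=0$ means $\int e^{-r}\psi=0$, a contradiction.

If $\kappa\ne0$, regard $\tilde\psi=e^{-\kappa^2(\sigma-x)}\psi$ as a function of $x\in(0,1)$. Then $\tilde\psi/(1-x)$ is integrable. By (11),

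$$
\int_0^1\tilde\psi\,\Big(\frac{dg}{dx}-\frac{\kappa^2x}{1-x}\,g\Big)dx=0
$$

for $g(x)=\sinh(\kappa\xi'x)$, $0<\xi'<1$. Expanding in $\xi'$ extends this to odd polynomials. Density in $C^1[0,1]$ then extends it to $g\in C_c^1(0,1)$.

Solving the resulting differential equation gives $\tilde\psi=\text{const}\cdot e^{-\kappa^2(\sigma-x)}$. So $\psi$ is constant. Since it is square integrable, it vanishes, which is again a contradiction. ∎

### D. Boundary condition for the second Hermite mode

By (6), $2\varepsilon^{-2}(\sqrt{f_T/\rho_f}-1)$ converges weakly in $L^2(\rho_f)$ to a function $\theta=\sum_n\theta_n(q)H_n(p)$. If $\psi_\varepsilon\to\psi$ in $L^2(\rho_f)$ and $|\psi_\varepsilon|\le L$, then

$$
\varepsilon^{-2}\int(f_T-\rho_f)\psi_\varepsilon\to\int\rho_f\theta\psi .
$$

In particular $\int\pi\theta_0=0$. For bounded $\psi$, the variational formula for entropy gives

$$
\mathrm{KL}(f_T|\rho_f)\ge\varepsilon^2\int f_T\psi-\log\int\rho_fe^{\varepsilon^2\psi}.
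$$

Expanding and optimizing over $\psi$ yields $\liminf\varepsilon^{-4}\mathrm{KL}\ge\frac12\int\rho_f\theta^2$. For finite $m$, therefore,

$$
\liminf\frac{\mathcal T}{\varepsilon^2}\ge\int\pi\theta_0\log h_\tau+\frac m2\|\theta_0\|_\pi^2+m\|\theta_2\|_\pi^2\ge m\|\theta_2\|_\pi^2-\frac{\operatorname{Var}_\pi(\log h_\tau)}{2m}. \tag{15}
$$

For $m=\infty$, (6) gives $\theta=0$ and $\liminf\varepsilon^{-2}\mathcal T\ge0$.

Set $z=6\int_0^\infty e^{-2r}v\,dr$. We show that

$$
z'=-6\theta_2 . \tag{16}
$$

Let $\Theta_\xi=e^{\xi^2/2}\cos\xi p-1$. Itô's formula for $\chi(q)\Theta_{\xi_r}(p)$ on $[T-R,T]$ gives

$$
\varepsilon^{-2}\!\int f_T\chi\Theta_\xi=\int_0^R\!\varepsilon^{-1}\!\!\int f_{T-r}\Psi_r\;dr-\mathcal Q+O(\varepsilon),\qquad \Psi_r=\chi'p\,\Theta_{\xi_r}-\xi_rw\chi S_{\xi_r}. \tag{17}
$$

The function $\Psi_r$ is odd in $p$. It is bounded by $C(1+|p|)\min\{1,e^{-r}(1+|p|)\}$, and this majorant is Lipschitz uniformly in $r$. By (7) and (8), the integrand in $r$ is $O(e^{-r}+\varepsilon)$. It thus suffices to take the limit on bounded $r$-intervals.

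On such intervals, $2\varepsilon^{-1}(\sqrt{f/\rho_f}-1)$ has a weak limit $\vartheta$ in $L^2(\rho_f\,dr)$. By (8), $\varepsilon^{-1}(f-\rho_f)\to\rho_f\vartheta$ against functions bounded by $C(1+|p|)$.

Lemma 4(ii) gives $\int\phi\,\vartheta S_\xi\,dp=\xi v$. Since $S_\xi$ generates the odd Hermite polynomials, the odd part of $\vartheta$ is $vp$. Also $\int\phi\,p\Psi_r\,dp=-\xi_r^2(\chi'+w\chi)$. Using Lemma 5, the limit of (17) is

$$
\int\rho_f\,\theta\chi\Theta_\xi=-\frac{\xi^2}6\int(\pi\chi)'z .
$$

Comparing coefficients of $\xi^2$ proves (16).

Finally, the definitions of $v$ and $z$, together with $v(0)=0$, give

$$
\int_0^\infty e^{-r}\delta\,dr=-u,\qquad\int_0^\infty(6e^{-2r}-4e^{-r})\,\delta\,dr=u-z .
$$

The functions $\sqrt2e^{-r}$ and $6e^{-2r}-4e^{-r}$ are orthonormal. Bessel's inequality yields

$$
\int_0^\infty\|\delta\|_\pi^2dr\ge2\|u\|_\pi^2+\|u-z\|_\pi^2. \tag{18}
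$$

Inserting (9), (15), (16) and (18) into (5) proves Proposition 3. ∎

## IV. Construction of the protocols

**Proposition 6.** *The following hold with forces that are bounded and smooth in $q$ for each $\varepsilon$.*

*(i) If $M\varepsilon^2\to m\in(0,\infty)$, there are forces with $\mathcal C\le\mathcal C_0+\varepsilon^2\Gamma(m)+o(\varepsilon^2)$.*

*(ii) For every $N_0$, there are forces with running cost $\mathcal C_0+\varepsilon^2\Gamma(\infty)+o(\varepsilon^2)$ and $\mathrm{KL}(f_T|\rho_f)=O(\varepsilon^{N_0})$.*

We construct a force together with an approximate solution $\tilde f$ of its Fokker–Planck equation. Each construction has finitely many steps, controlled by a large integer $N$. An error is *negligible* if its order in $\varepsilon$ tends to infinity with $N$.

Call a map *regular* if it is built from $\mathcal O(1)$ functions by finitely many sums, products, and linear operations that preserve $\mathcal O(1)$. On $\mathcal O(1)$ arguments, such a map preserves the order of differences. Hence, if the old unknowns enter a regular iteration only with a small prefactor, each sweep improves the residual by that factor.

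### A. Hermite polynomial expansion

Choose $T_1\in[T-1,T]$. In this subsection, $\lambda=T/T_1$, $s=\lambda\varepsilon^2t$, $r=T_1-t$ and $D=\partial_q+w_s$. The ansatz $\tilde f=\phi\pi_s\sum_{n=0}^N\varepsilon^ng_nH_n$ leads to

$$
(\partial_t+n)g_n+(D-F)g_{n-1}=-\varepsilon^2\big[(n+1)Dg_{n+1}+\lambda g_n\partial_s\log\pi_s\big], \tag{19}
$$

with $g_{-1}=g_{N+1}=0$.

Given functions $z,Y_*=\mathcal O(1)$ of $q$, take the profiles that give equality in (18):

$$
v=u+(2z-3u)e^{-r}+2(u-z)e^{-2r},\qquad\delta=-2ue^{-r}+(u-z)(6e^{-2r}-4e^{-r}).
$$

We prescribe the density and current by

$$
\pi_sg_0=\pi_s-\varepsilon^2(\pi_sY)',\qquad\pi_sg_1=\lambda\pi_su_s+\partial_t(\pi_sY),
$$

$$
Y=\lambda\Big(1-\frac s\tau\Big)^2(e^{-t}-1)u_0+\Big(\frac s\tau\Big)^2\Big[Y_*-\lambda\int_0^r(v-u)\,dr'\Big].
$$

Then (19) holds exactly for $n=0$, and $g_0=1$, $g_1=0$ at $t=0$.

Freeze the terms carrying $\varepsilon^2$, including the one in $g_0$. The equation for $n=1$ then determines $F$. The others determine $g_2,\dots,g_N$ in succession, with zero initial data. These are regular operations, so each sweep gains $\varepsilon^2$. After $N$ sweeps, the Fokker–Planck residual is $\phi\pi_s\mathcal O(\varepsilon^{N+1})$, whose integral over $[0,T_1]$ is negligible.

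Up to errors $\mathcal O(\varepsilon^2)$, substitution gives

$$
g_1=u_s-e^{-t}u_0+v-u,\qquad F=w_s+(\partial_t+1)g_1=b_s+\delta, \tag{20}
$$

$$
g_2=\tfrac12g_1^2+e_2,\qquad g_3=\tfrac16g_1^3+g_1e_2+e_3 .
$$

Here $(\partial_t+2)e_2=-g_1'$ and $(\partial_t+3)e_3=-e_2'$, with zero initial data. At $t=T_1$ we obtain

$$
\begin{aligned}
g_0&=1-\varepsilon^2DY_*,& g_1&=\mathcal O(\varepsilon^2),\\
g_2&=-\tfrac16z'+\mathcal O(\varepsilon^2),\qquad& g_3&=\int_0^\infty(e^{-2r}-e^{-3r})v''\,dr+\mathcal O(\varepsilon^2).
\end{aligned}\tag{21}
$$

If $Y_*=0$, then $g_1(T_1)=0$ exactly.

### B. A rippled pulse

For part (ii), choose

$$
\ell=\varepsilon^{1/6},\qquad\mu=\varepsilon\ell^{1/2},\qquad T_1=T-\ell^2-\ell^{1/2},\qquad Y_*=0,\qquad z=\bar u+6\ell^3q .
$$

By (21), the particle arrives too cold by an amount of order $\varepsilon^{5/2}$. This is small compared with $\varepsilon^2$ but dominates all the higher modes. We reheat it selectively during $[T_1,T_1+\ell^2]$.

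Introduce the variables

$$
\sigma=(t-T_1)/\ell^2\in[0,1],\qquad y=q/(\varepsilon\ell),\qquad\zeta=\ell p .
$$

In this subsection, $\mathcal O$ refers to the independent variables $(q,y,\zeta)$. A bar denotes the average over the periodic variable $y$, and $\langle\cdot\rangle$ denotes the average against $\phi(p)\,dp$. Take

$$
F=w+\ell^{-1/2}\big(\alpha+\mu\alpha_0(\sigma,q)\big),\qquad\alpha=2\operatorname{Re}\big[\omega(\sigma,q)e^{iy}\big].
$$

For $\tilde f=\rho_fg$, the Fokker–Planck equation becomes

$$
(\partial_\sigma+\zeta\partial_y+\ell^2\mathcal A)g=(\mu\alpha+\mu^2\alpha_0)\mathcal Bg,
$$

$$
\mathcal B=\zeta-\ell^2\partial_\zeta,\qquad\mathcal A=\mathcal B\partial_\zeta+(\varepsilon/\ell)\,\zeta\partial_q+\varepsilon\ell\,w\,\partial_\zeta .
$$

Write $g=1+\mu\gamma_1+\mu^2\gamma_0$, with $\overline{\gamma_1}=0$ and $\gamma_0$ independent of $y$. Then

$$
(\partial_\sigma+\zeta\partial_y)\gamma_1=\alpha\zeta-\ell^2\mathcal A\gamma_1+\mu\mathcal B(\alpha\gamma_1-\overline{\alpha\gamma_1})+\mu^2\mathcal B(\alpha\gamma_0+\alpha_0\gamma_1), \tag{22}
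$$

$$
\partial_\sigma\gamma_0=\mathcal B\,\overline{\alpha\gamma_1}+\alpha_0\zeta-\ell^2\mathcal A\gamma_0+\mu^2\alpha_0\mathcal B\gamma_0. \tag{23}
$$

Since $(\varepsilon/\ell)^3=\mu^2\ell^2$, the data supplied by (21) are $\gamma_1(0)=0$ and $\gamma_0(0)=-\zeta^2+\mathcal O(\ell^2)$. They satisfy

$$
\langle\gamma_0\rangle=\langle\partial_\zeta\gamma_0\rangle=0. \tag{24}
$$

We preserve (24) by choosing

$$
\alpha_0=-\langle\overline{\alpha\gamma_1}\rangle+\ell^2\langle\partial_\zeta\mathcal A\gamma_0\rangle. \tag{25}
$$

Indeed, Gaussian integration by parts gives

$$
\langle\mathcal B\psi\rangle=0,\qquad\langle\partial_\zeta\mathcal B\psi\rangle=\langle\psi\rangle,\qquad\langle\mathcal A\psi\rangle=\varepsilon\ell(\partial_q+w)\langle\partial_\zeta\psi\rangle .
$$

So the right side of (23) satisfies (24) whenever $\gamma_0$ does.

Fix $\omega=\mathcal O(1)$ and iterate from zero. In each sweep, update $\gamma_1$ by (22), then $\alpha_0$ by (25), then $\gamma_0$ by (23), always using the latest values on the right. Each sweep gains $\ell^2$ and preserves (24) exactly. The function $\gamma_1$ remains a trigonometric polynomial in $y$. After $N$ sweeps the residual is negligible.

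Up to $\ell^2$ times regular functions of $\omega$,

$$
\gamma_1=2\zeta\operatorname{Re}\big[e^{i(y-\zeta\sigma)}I\big],\qquad\overline{\alpha\gamma_1}=\zeta\,\partial_\sigma|I|^2,\qquad I=\int_0^\sigma e^{i\zeta\sigma'}\omega(\sigma',q)\,d\sigma'.
$$

Because $\langle\zeta\psi\rangle=\ell^2\langle\partial_\zeta\psi\rangle$, the function $\alpha_0$ is itself $\ell^2$ times a regular function. Integrating (23) gives

$$
\gamma_0(1)=\zeta^2\big(|\hat\omega|^2-1\big)+\ell^2\mathcal E[\omega],\qquad\hat\omega=\int_0^1e^{i\zeta\sigma}\omega\,d\sigma, \tag{26}
$$

with $\mathcal E$ regular. Thus the time profile of the pulse selects how much each momentum is heated.

It remains to choose $\omega$. By prescribing finitely many moments, find complex functions $\omega_0,\dots,\omega_{N-1}\in C_c^\infty(0,1)$ with $\hat\omega_k=\zeta^k+O(\zeta^N)$. To a real polynomial $Q=\sum_{k<N}Q_k(q)\zeta^k$, associate the envelope $\omega=\sum_kQ_k\omega_k$.

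Let $[\,\cdot\,]$ denote truncation modulo $\zeta^N$. The Taylor coefficients of (26) of orders $2,\dots,N+1$ are the coefficients of

$$
[Q^2]-1+\ell^2\mathcal E_1[Q],
$$

with $\mathcal E_1$ regular. The iteration

$$
Q\longmapsto1-\tfrac12[(Q-1)^2]-\tfrac12\ell^2\mathcal E_1[Q]
$$

preserves $1+\mathcal O(\ell^2)$ and gains $\ell^2$ at each step. After $N$ steps, these coefficients are $\mathcal O(\ell^N)$.

Now substitute $\zeta=\ell p$. By Taylor's theorem, $\gamma_0(1)$ is affine in $p$, up to a remainder bounded by $\ell^N$ times a polynomial in $(q,p)$. By (24), $\gamma_0(1)$ is orthogonal to $1$ and $p$, so the affine part obeys the same bound. Up to a negligible $L^1$ error, the pulse therefore ends at

$$
\rho_f\Big(1+\mu\sum_{j\ne0}e^{ijq/(\varepsilon\ell)}\psi_j(q,p)\Big), \tag{27}
$$

where the sum is finite and $\psi_j=\mathcal O(1)$.

### C. Relaxation of the ripples

For the remaining time $\ell^{1/2}$, apply the target force $F=w$. It leaves $\rho_f$ fixed. Put $\kappa=j/\ell$ and $\mathcal N=p\partial_p-\partial_p^2$. Each amplitude in (27) evolves by

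$$
(\partial_t+\mathcal N+i\kappa p)\psi=-\varepsilon(p\partial_q+w\partial_p)\psi .
$$

The propagator $\mathsf E_t=e^{-t(\mathcal N+i\kappa p)}$ commutes with $\partial_q$. For $t\le1$, the Feynman–Kac formula and the conditional variance in (P1) give

$$
|\mathsf E_t\psi|\le e^{-c\kappa^2t^3}e^{-t\mathcal N}|\psi|,\qquad\partial_p\mathsf E_t=\mathsf E_t\big(e^{-t}\partial_p-i\kappa(1-e^{-t})\big).
$$

Truncate the Duhamel series at order $N$. Its $k$th term contains $k+1$ propagators whose times sum to $t$. That term is bounded by $|\varepsilon\kappa|^ke^{-c_k\kappa^2t^3}$ times a polynomial.

The residual is negligible because $\varepsilon\kappa=O(\ell^5)$. At $t=\ell^{1/2}$ we have $\kappa^2t^3\ge\ell^{-1/2}$, so every term is smaller than any power of $\varepsilon$. Hence $\tilde f_T-\rho_f$ is negligible in $L^1$.

### D. Final state and cost

Cut off the force smoothly between $|q|=\log(1/\varepsilon)$ and $|q|=2\log(1/\varepsilon)$. By the Gaussian bounds of Lemma 1, the added residual is smaller than any power of $\varepsilon$. The force now satisfies $\varepsilon|F|\le1$ for small $\varepsilon$. Since the Fokker–Planck evolution contracts $L^1$, the error $\sup_t\|f_t-\tilde f_t\|_1$ is negligible.

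The bound $\varepsilon|F|\le1$ gives $\mathbb E(|q_t|+|p_t|)^k\le C_k\varepsilon^{-k}$. The maximum principle gives $f_T\le Ce^T$, and hence

$$
\log_+(f_T/\rho_f)\le C\big(\varepsilon^{-2}+|U_f|+p^2\big).
$$

These exponents do not depend on $N$. By Cauchy–Schwarz, the $L^1$ error stays negligible when weighted by this logarithm, by $F^2$, or by any fixed polynomial.

We may therefore compute $\mathcal D$ in Lemma 2, with $\eta=0$, from $\tilde f$. By (20), on $[0,T_1]$,

$$
F-b_{\varepsilon^2t}(X)=\delta-\varepsilon p\,b_s'+\mathcal O(\varepsilon^2),\qquad\tilde f=\phi\pi_s\big(1+\mathcal O(\varepsilon)\big).
$$

The pulse adds $O(\ell^2\cdot\ell^{-1})$ to $\mathcal D$, and the last stage adds $O(\ell^{1/2})$. Thus

$$
\mathcal D=J+2\|u\|_\pi^2+\|u-z\|_\pi^2+o(1). \tag{28}
$$

To estimate the terminal divergence, put $\Phi(x)=x\log x-x+1$. For $x\ge0$ and $x_0\in[\frac12,2]$,

$$
|\Phi(x)-\Phi(x_0)|\le|x-x_0|\,(C+\log_+x). \tag{29}
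$$

For part (ii), apply (29) with $x=f_T/\rho_f$ and $x_0=1$. It shows that $\mathrm{KL}(f_T|\rho_f)$ is negligible, and so is the integral in $\mathcal T$. Since $z\to\bar u$ in $L^2(\pi)$, Lemma 2 and (28) give the stated running cost.

For part (i), use only Sec. IV A, with $T_1=T$ and $z,Y_*\in C_c^\infty$. By (21),

$$
\tilde f_T=\rho_f\big(1+\varepsilon^2(\theta_0-z'H_2/6)+\mathcal O(\varepsilon^3)\big),\qquad\theta_0=-DY_* .
$$

Apply (29) with $x_0=\tilde f_T/\rho_f$ on $\{|q|+|p|\le\log(1/\varepsilon)\}$, and with $x_0=1$ elsewhere. This gives

$$
\varepsilon^{-2}\mathcal T\to\int\pi\theta_0\log h_\tau+\frac m2\|\theta_0\|_\pi^2+\frac m{36}\|z'\|_\pi^2 .
$$

The available $z$ are dense in $H^1(\pi)$. The available $\theta_0$ are dense among the mean-zero functions of $L^2(\pi)$. Optimizing, using (28) and taking a diagonal family proves (i). ∎

## V. Results

Let $\mathcal C^*(\varepsilon,M)$ be the infimum of (2) over all admissible forces.

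**Theorem.** *Let $U_i,U_f$ be polynomials on $\mathbb R$ of even degree at least four with positive leading coefficients. Fix $\tau>0$, set $T=\tau/\varepsilon^2$, and let $\varepsilon\to0$.*

*(a) If $M\varepsilon^2\to m\in(0,\infty]$, then*

$$
\mathcal C^*(\varepsilon,M)\ge\mathcal C_0+\varepsilon^2\Gamma(m)-o(\varepsilon^2).
$$

*(b) If also $M\le\varepsilon^{-N_0}$ for some fixed $N_0$, then*

$$
\mathcal C^*(\varepsilon,M)=\mathcal C_0+\varepsilon^2\Gamma(m)+o(\varepsilon^2).
$$

*(c) For each fixed $N_0>4$, the infimum of the running cost subject to $\mathrm{KL}(f_T|\rho_f)\le\varepsilon^{N_0}$ is $\mathcal C_0+\varepsilon^2\Gamma(\infty)+o(\varepsilon^2)$. In particular, this is a lower bound for protocols that reach $\rho_f$ exactly.*

*Proof.* Part (a) is Proposition 3, and Proposition 6 gives the upper bounds in (b) and (c). For the lower bound in (c), apply (a) with $M=\varepsilon^{-N_0/2}$. Then $M\varepsilon^2\to\infty$, while the penalty is at most $\varepsilon^{N_0/2}=o(\varepsilon^2)$. ∎

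*Comparison with the cell problem.* As $T\to\infty$, the coefficients in the supplement of [1] satisfy $T(1-A)\to3$ and $T(1-A+B)\to2$. These are the constants in (4). In the true optimal cost they multiply only the velocity at the final time.

Taking $z=\bar u$ in (3) shows that $\Gamma(m)<\Gamma(\infty)$ for finite $m$. The condition $M\varepsilon^2\to\infty$ proposed in [1] is therefore also necessary for the coefficient $\Gamma(\infty)$.

*The effect of the pulse.* Consider the smooth protocol of Sec. IV A alone, with $T_1=T$, $Y_*=0$ and $z=\bar u$. Formula (21) gives $g_3(T)=u''/60+\mathcal O(\varepsilon^2)$. The argument of Sec. IV D then gives

$$
\mathrm{KL}(f_T|\rho_f)=\frac{\varepsilon^6}{1200}\|u''\|_\pi^2+o(\varepsilon^6).
$$

The coefficient is positive, because $u=(\log\pi-2\log\hat h_\tau)'$ has an antiderivative $-U_f+O(1+q^2)$ and so cannot be affine.

This smooth protocol thus attains the bound for $\varepsilon^{-2}\ll M\ll\varepsilon^{-4}$, and fails to attain it for $M\gg\varepsilon^{-4}$. Slight precooling followed by the pulse lowers its error from order $\varepsilon^6$ to any prescribed power of $\varepsilon$. The running cost changes only by $o(\varepsilon^2)$.

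## VI. Conclusion

For the one-dimensional polynomial traps considered here, with $M\varepsilon^2\to m\in(0,\infty]$ and $M$ of polynomial growth, the first inertial correction to the optimal cost is $\varepsilon^2\Gamma(m)$. No measurable potential can lower it, and higher Hermite modes do not raise it.

The dividing line after the second mode comes from the sizes of the defects. The temperature defect has order $\varepsilon^2$, and Lemma 5 shows that microscopic heating cannot repair it within a budget of that order. Higher modes have order at most $\varepsilon^3$. Ripples of wavelength of order $\varepsilon^{7/6}$, shorter than the mean free path $\varepsilon$, can repair them and then disappear.

We have not proved a rate for the $o(\varepsilon^2)$ term, so the theorem gives no numerical guarantee at the value $\varepsilon=0.2$ used in [1]. We also claim no matching upper bound for arbitrary superpolynomial $M$ or for the exact bridge. The mollifier estimates in Lemma 4 use one space dimension, and higher dimensions would need a different argument.
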